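\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\title{QUICK-PCA: A Quantum Algorithm for Distributed Principal Component Analysis Beyond the Eigengap Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact algorithms for distributed Principal Component Analysis (PCA) exchange $d$-dimensional vectors for a number of iterations governed by the eigengap. This paper shows that, when the links of the network carry qubits, the inverse eigengap can be replaced by the \emph{average} inverse distance from the wanted eigenvalue to those below it. The data and the output remain classical. The proposed algorithm is termed \emph{QUICK-PCA (QUantum Interpolation from Coarse sKetches)}. For a fixed number of nodes holding $O(d)$ samples of any nondegenerate Gaussian distribution, it delivers the leading eigenvector of the sample covariance with $\tO(d)$ qubits, which is the size of the answer. No eigengap is assumed. On a class of inputs where it uses $\tO(d)$ qubits, every classical protocol is shown to need $\Omega(d^{4/3})$ bits. The algorithm rests on a new result about quantum linear system solvers: the whole solution of $Az=b$, with $\|A\|\le 1$, can be written down to constant relative accuracy with $\tO(\sum_j 1/\sigma_j(A))$ queries, in place of $\tO(d/\sigma_{\min}(A))$. The resulting query bound for the leading eigenvector is optimal, up to logarithmic factors, for every spectrum.
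\end{abstract}

\section{Introduction}
High-dimensional data are often collected at many sites, and moving them is often more expensive than processing them. Principal Component Analysis (PCA) is one of the first operations applied to such data. It asks for the leading eigenvectors of a $d\times d$ covariance matrix that no single site holds. A basic question in distributed PCA is therefore how much the sites must communicate to obtain the answer that a central machine would compute.

Gang and Bajwa~\cite{fastpca} pose this question for samples scattered over an arbitrary connected network. They ask for the individual eigenvectors rather than their span, for arbitrarily high accuracy from a random start, and for low communication. Their algorithm FAST-PCA, like the distributed power and Lanczos methods, exchanges vectors of length $d$ in every iteration. The cost of all these methods is a product of two factors: the length of the answer, and an iteration count that grows as the eigengap $\lambda_1-\lambda_2$ closes.

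Quantum links seem at first not to change this product. A vector can be stored in the amplitudes of $\log d$ qubits, so iterations become cheap. However, reading the $d$ coordinates of the result takes about $d$ repetitions of the whole iteration. This readout cost is a well-known limitation of quantum linear algebra~\cite{fineprint}.

We show that the two factors need not multiply. Many iterations are needed only to separate the wanted eigenvector from those with nearby eigenvalues. If there are few of these, then only a few numbers have to be read at the high price, and the rest can be filled in by successively cheaper computations. For a matrix of norm about one, the total cost is
\begin{equation}\label{eq:intro}
\sum_{j\ge2}\frac{1}{\lambda_1-\lambda_j}
\end{equation}
up to logarithmic factors, so that each direction pays for its own gap. For example, if the eigenvalues are equally spaced in $[0,1]$, then the eigengap is about $1/d$ but \eqref{eq:intro} is only $O(d\log d)$.

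\subsection{Relation to Prior Work}
Classical algorithms for distributed PCA include the gradient-tracking methods FAST-PCA~\cite{fastpca} and DeEPCA~\cite{deepca}, an accelerated decentralized power method~\cite{aguie}, and a quantized Riemannian method~\cite{alimisis}. Their guarantees all depend polynomially on the inverse eigengap. The dependence can be weakened when the local matrices are close to one another~\cite{gss}. For algorithms that use only matrix--vector products, a square-root dependence is necessary~\cite{ser}. The classical bit complexity of distributed linear systems is studied in~\cite{vww,ghadiri}.

Quantum solvers prepare a state proportional to $A^{-1}b$ with a number of queries nearly linear in the condition number $\kappa$~\cite{hhl,ambainis}. Combined with tomography~\cite{kp,acgn}, they give a classical solution with $\tO(d\kappa)$ queries, whose accuracy can be raised by iterative refinement~\cite{mft}. The closest work on eigenvectors is that of Chen, Gily\'en and de Wolf~\cite{cgw}. They obtain a classical description of the top eigenvector from $d^{1.5+o(1)}$ queries to the entries when the eigengap is constant. In all these results, the cost of tomography is multiplied by a power of the condition number or of the inverse eigengap. Faster readout is known for states in the row space of a low-rank matrix~\cite{zhang}. When a query is a product with a full vector written out in binary, Childs~\cite{childs} shows that quantum algorithms need $\Omega(d/\log d)$ queries to solve a linear system.

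In the distributed setting, Montanaro and Shao~\cite{ms} obtain quantum savings for regression when the required output is a quantum state. We simulate queries over the network as they do, following~\cite{bcw}, but our output is the full classical vector.

Several known ideas enter our construction. A vector in a low-dimensional spectral subspace can be recovered from a few random samples with the help of polynomial filters; this is familiar from graph signal processing~\cite{puy}. The passage from coarse to fine descriptions resembles multigrid. Alternating filters with amplification comes from recursive and variable-time amplitude amplification~\cite{aa,ambainis}, and we implement it with the tools of~\cite{lowchuang,gslw}. The reduction from PCA to linear systems is the shift-and-invert method~\cite{shiftinvert}. What is new is a chain of classical sketches, each obtained from the previous one by tomography, in which the sketches grow at the same rate as the circuits shrink.

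\subsection{Our Contributions}
This paper contributes 1) a quantum linear system solver with classical output whose cost is the sum of the inverse singular values (Theorem~\ref{thm:solver}), 2) a distributed algorithm for the top $K$ eigenvectors on any connected network, with a cost of the form \eqref{eq:intro} and polylogarithmic dependence on the accuracy (Theorem~\ref{thm:pca}), and 3) three results that measure this cost. It is nearly linear in $d$ for high-dimensional Gaussian data with any covariance (Theorem~\ref{thm:gauss}). It can be polynomially smaller than that of every classical protocol (Theorem~\ref{thm:sep}). It is also the quantum query complexity of the leading eigenvector for every spectrum (Theorem~\ref{thm:opt}). To the best of our knowledge, this is the first unconditional quantum advantage in communication for PCA with classical input and output.

The results have three limitations. They assume noiseless quantum links and processors. They reduce the amount of communication, not the number of rounds. Finally, they give no gain when a constant fraction of the eigenvalues lies within a few eigengaps of the wanted one, and the Lanczos method is then preferable.

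\subsection{Notation and Organization}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\angle(x,y)\in[0,\pi/2]$ for the angle between the lines spanned by $x$ and $y$. The symbols $c,c_0,c_1$ denote positive absolute constants. The notation $\tO$ hides factors polylogarithmic in the problem parameters.

Section~\ref{sec:problem} states the problem and the quantum tools, and Section~\ref{sec:algo} describes the algorithm. Section~\ref{sec:analysis} analyzes the solver and then QUICK-PCA. Section~\ref{sec:compare} treats Gaussian data and proves the lower bounds, and Section~\ref{sec:conc} concludes. The lemmas are proved in the appendices.

\section{Problem Description}\label{sec:problem}
A connected undirected network has $M$ nodes. Node $i$ holds a matrix $Y_i\in\R^{d\times N_i}$ of samples, and $N=\sum_iN_i$. The local and global covariance matrices are
\[
C_i=\frac MN\,Y_iY_i^\top,\qquad C=\frac1M\sum_{i=1}^M C_i .
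\]
Let $q_1,\dots,q_d$ be orthonormal eigenvectors of $C$. As in~\cite{fastpca}, we assume that the eigenvalues satisfy $\lambda_1>\dots>\lambda_K>\lambda_{K+1}\ge\dots\ge\lambda_d\ge0$ for some $K<d$. Every node must output classical vectors $x_1,\dots,x_K$ with $\sin\angle(x_k,q_k)\le\epsilon$.

The nodes know their indices, their neighbors in a spanning tree with an arbitrary root, and a number $\Lambda\ge\max_i\|C_i\|$. Local classical and quantum computation is free, and there is no prior entanglement. We count the qubits sent over each link, with a classical bit counted as one qubit. The cost will be expressed through
\begin{equation}\label{eq:tauk}
\tau_k=\sum_{j>k}\frac{\Lambda}{\lambda_k-\lambda_j}.
\end{equation}
For an invertible symmetric matrix $A$ with eigenvalues $a_j$, we similarly write $\tau(A)=\sum_j1/|a_j|$.

A quantum circuit \emph{encodes} a real matrix $X$ if $X$ is the submatrix of its unitary on known sets of rows and columns. This is also called a block encoding. A vector is treated as a matrix with one column. A circuit encodes $X$ \emph{to error $e$} if it encodes a real matrix within distance $e$ of $X$. Given an encoding of a symmetric matrix $A$, a \emph{query} is one use of it or of its inverse, possibly controlled. The \emph{cost} of a circuit is its number of queries. We use three standard facts from~\cite{gslw}.
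\begin{itemize}
\item[(F1)] A known matrix of norm at most one has an encoding of cost zero. Transposition preserves the cost. Products and convex combinations of encoded matrices can be encoded at the sum of their costs.
\item[(F2)] Let $P$ be a real polynomial, even or odd, with $|P|\le1$ on $[-1,1]$. Then $P(A)$ has an encoding of cost $\deg P$. Suppose $P$ is odd and $X$, with singular value decomposition $\sum_is_iu_iv_i^\top$, has an encoding of cost $Q$. Then $\sum_iP(s_i)u_iv_i^\top$ has an encoding of cost $Q\deg P$~\cite[Corollary~18]{gslw}.
\item[(F3)] For $\phi,\delta\in(0,1/2)$ there is an even real polynomial $P$ of degree at most $c_0\log(1/\delta)/\phi$ such that $0\le P\le1$ on $[-1,1]$, $P(t)\ge1-\delta$ for $|t|\le\phi/2$, and $P(t)\le\delta$ for $\phi\le|t|\le1$. It is obtained by squaring the polynomial in~\cite[Lemma~29]{gslw}. We call it the \emph{filter of width $\phi$}.
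\end{itemize}

\section{Proposed Algorithm: QUICK-PCA}\label{sec:algo}
The root runs the algorithm and uses the network for two services. The first is a query to an encoding of $\bar C=C/\Lambda$. The root prepares an index register in the uniform superposition over $1,\dots,M$. It sends this register around the tree together with the data register, one auxiliary qubit and one control qubit. When the control is on and the index equals $i$, node $i$ applies
\begin{equation}\label{eq:dilation}
U(X)=\begin{bmatrix}X&\sqrt{I-X^2}\\ \sqrt{I-X^2}&-X\end{bmatrix}
\end{equation}
with $X=C_i/\Lambda$. The root then undoes the preparation of the index. The resulting unitary is its own inverse and encodes $\bar C$. Each query therefore costs $O(\log(dM))$ qubits per link.

The second service is a classical product $\bar Cx$. The root broadcasts a rounded copy of $x/\|x\|$, and rounded partial sums travel back up the tree. An error of at most $\xi\|x\|$ costs $O(d\log(dM/\xi))$ bits per link.

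Algorithm~\ref{alg:pca} is the outer loop. It finds one eigenvector at a time by inverse iteration, while lowering a shift $\mu$ toward the wanted eigenvalue. It needs only polylogarithmically many linear solves per eigenvector.

\begin{algorithm}[ht]
\caption{QUICK-PCA}\label{alg:pca}
\textbf{Input:} $K$, a bound $T\ge\max\{d,\tau_1,\dots,\tau_K\}$, accuracy $\epsilon$, failure probability $p$\\
\textbf{Initialize:} $\xi=\frac{\epsilon}{16KT}$, \ $\omega=\frac{p}{2K\sqrt d}$, \ $s=\lceil4\log_2\frac{4}{\omega\xi}\rceil$, \ $\xi_0=\frac{\omega\xi}{8s}$
\begin{algorithmic}
\For{$k=1,\dots,K$}
\State Let the columns of $V_k$ be an orthonormal basis of $\{x_1,\dots,x_{k-1}\}^\perp$, and let $H_k=V_k^\top\bar CV_k$
\State Draw a uniformly random unit vector $v^{(0)}\in\R^{d-k+1}$ and set $\mu\gets2$
\Repeat
\State For $t=1,\dots,s$, compute $v^{(t)}\approx(\mu I-H_k)^{-1}v^{(t-1)}$ to relative error $\xi_0$
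\State $\hat g\gets\|v^{(s)}\|^{-1/s}$ and $\mu\gets\mu-\hat g/2$
\Until{$\hat g\le1/(4T)$}
\State $x_k\gets V_kv^{(s)}/\|v^{(s)}\|$
\EndFor
\end{algorithmic}
\textbf{Return:} $x_1,\dots,x_K$, rounded and broadcast to all nodes
\end{algorithm}

The saving comes from the way the systems are solved. Let $A$ be symmetric and $n\times n$, with $\|A\|\le1$ and $\tau(A)\le T$, where $T\ge2$. At most $T\phi$ eigenvalues of $A$ lie in $[-\phi,\phi]$. A vector in the corresponding eigenspace can therefore be described by a sketch of $\tO(T\phi)$ numbers. We will show that such a sketch can be converted into an encoding of the vector with $\tO(1/\phi)$ queries. From that encoding we can read a slightly longer sketch, valid for a slightly wider interval, with $\tO(T\phi)\cdot\tO(1/\phi)=\tO(T)$ queries. After logarithmically many steps the interval is $[-1,1]$, and the sketch determines the vector without any reference to $A$. A classical protocol gains nothing from this scheme, because each of its products moves $n$ numbers however short the sketch is.

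To make this precise, fix an accuracy $\epsilon\in(0,1/2]$ for the solver and set
\begin{equation}\label{eq:params}
\begin{gathered}
\delta=(\epsilon/T)^{c},\qquad D=\lceil c_0\log(1/\delta)\rceil,\qquad r=(2D+1)^2,\qquad L=\lceil\log_rT\rceil,\\
\nu=\frac{\epsilon}{2L},\qquad \eta=\frac{\epsilon\nu}{8DrL^2},\qquad m=\lceil c_1L/\eta^2\rceil,\qquad m_\ell=m\,r^{L-\ell}.
\end{gathered}
\end{equation}
The numbers $D,r,L,1/\nu,1/\eta$ and $m$ are at most $\operatorname{poly}(\log T,1/\epsilon)$, and $T\le r^L\le rT$. We may thus choose the constant $c$ so that
\begin{equation}\label{eq:delta}
r^L\delta\le\eta/1000.
\end{equation}

Let $\cW_\ell$ be the span of the eigenvectors of $A$ with $|a_j|\le r^{-\ell}$. Then $\cW_0=\R^n$ and
\begin{equation}\label{eq:dim}
\dim\cW_\ell\le Tr^{-\ell}\le r^{L-\ell}.
\end{equation}
For $1\le\ell\le L$, let $P_\ell$ be the filter of width $r^{-\ell}$, whose degree is at most $Dr^\ell$. Define $f_\ell(t)$ to be $1$ for $|t|\le r^{-\ell}/2$, to be $0$ for $|t|\ge r^{-\ell}$, and to be $P_\ell(t)$ in between. Put $F_\ell=f_\ell(A)$ and $F_0=I$. Then $\|P_\ell(A)-F_\ell\|\le\delta$. The matrix $F_\ell$ maps into $\cW_\ell$ and fixes every vector of $\cW_{\ell+1}$, so $F_{\ell+1}F_\ell=F_{\ell+1}$. Also $F_L=0$, because every $|a_j|$ is at least $1/T$.

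Draw one $n\times m_0$ matrix $G$ with independent standard Gaussian entries, and let $G_\ell$ consist of its first $m_\ell$ columns. The \emph{interpolation matrices} are
\begin{equation}\label{eq:B}
B_\ell=F_\ell G_\ell/\sqrt{m_\ell},\qquad 0\le\ell<L.
\end{equation}
A sketch $y\in\R^{m_\ell}$ stands for the vector $B_\ell y\in\cW_\ell$. Only $B_0$ is known explicitly. Algorithm~\ref{alg:solver} splits the solution into $L$ spectral bands and carries each band through the chain of sketches.

\begin{algorithm}[ht]
\caption{Quantum interpolation from coarse sketches}\label{alg:solver}
\textbf{Input:} an encoding of $A$, a vector $b$ with $\|A^{-1}b\|\le1$, $T$, $\epsilon$\\
\textbf{Initialize:} draw $G$
\begin{algorithmic}
\State Estimate the vector $u_0$ of Lemma~\ref{lem:band} to error $\eta$ by tomography, and call the result $\hat u_0$
\For{$\ell=1,\dots,L-1$}
\State $x_\ell\gets$ the vector $u_\ell$ of Lemma~\ref{lem:band} \Comment{held as an encoding}
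\For{$j=\ell-1,\dots,0$}
\State Estimate $B_j^\top x_{j+1}$ to error $\eta$ by tomography, and call the result $y_j$
\State $x_j\gets B_jy_j$ \Comment{held as an encoding}
\EndFor
\State $\hat u_\ell\gets B_0y_0$ \Comment{computed classically}
\EndFor
\end{algorithmic}
\textbf{Return:} $\hat z=\frac{Dr}{\nu}\sum_{\ell=0}^{L-1}\hat u_\ell$
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}
We first analyze the solver, which does not involve the network, and then the distributed algorithm.

\subsection{Auxiliary Result: Linear Systems}
The analysis uses four lemmas, proved in Appendices~\ref{app:frame}--\ref{app:tomo}. The first says that sketching followed by interpolation nearly preserves a vector.

\begin{lemma}\label{lem:frame}
If $c_1$ is large enough, then with probability at least $5/6$ the following hold for all $0\le\ell<L$:
\begin{equation}\label{eq:frame}
\|B_\ell\|\le\sqrt2,\qquad\|B_\ell B_\ell^\top x-x\|\le\eta\|x\|\quad\text{for all }x\in\cW_{\ell+1}.
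\end{equation}
\end{lemma}

The second lemma says that interpolation costs little more than a single filter. This is not immediate from \eqref{eq:B}, since $G_\ell/\sqrt{m_\ell}$ can have a very large norm.

\begin{lemma}\label{lem:interp}
If \eqref{eq:frame} holds, then for $0\le\ell<L$ the matrix $B_\ell/4$ can be encoded to error $r^\ell\delta$ at cost at most $Dr^{\ell+1}$.
\end{lemma}

The third lemma prepares each spectral band of the solution at a cost that matches its scale. The fourth is an elementary form of tomography.

\begin{lemma}\label{lem:band}
Let $z=A^{-1}b$ satisfy $\|z\|\le1$. For $0\le\ell<L$ there is a number $\theta_\ell\in[1-L\nu^2,1]$ such that
\[
u_\ell=\frac{\nu\theta_\ell}{Dr}\,(F_\ell-F_{\ell+1})z\in\cW_\ell
\]
can be encoded to error $\eta/250$ at cost at most $LDr^{\ell+1}$.
\end{lemma}

\begin{lemma}\label{lem:tomo}
With $\lceil n'/(p\xi^2)\rceil$ uses of an encoding of $u\in\R^{n'}$, one can compute a classical vector that is within $\xi$ of $u$ with probability at least $1-p$.
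\end{lemma}

\begin{theorem}\label{thm:solver}
Let $A$ be a real symmetric invertible matrix with $\|A\|\le1$, given by an encoding. Given a vector $b$, a number $T\ge\max\{2,\tau(A)\}$ and $\epsilon,p\in(0,1/2]$, a quantum algorithm with
\[
T\cdot\operatorname{poly}(\log T,1/\epsilon)\cdot\log(1/p)
\]
queries outputs a classical vector $\hat z$ such that $\|\hat z-A^{-1}b\|\le\epsilon\|A^{-1}b\|$ with probability at least $1-p$.
\end{theorem}
\begin{proof}
Let $z=A^{-1}b$, and suppose first that $\|z\|\le1$. Algorithm~\ref{alg:solver} performs at most $L^2$ estimations. We run each with failure probability $1/(6L^2)$. With probability at least $2/3$, \eqref{eq:frame} holds and all the estimations succeed. We work on this event. (Off the event, the algorithm outputs zero if it is asked to encode a known matrix of norm above one.)

Fix $\ell\ge1$. We show by downward induction on $j$ that $x_j\in\cW_j$, that $\|x_j-u_\ell\|\le4(\ell-j)\eta$, and that $x_j/16$ is encoded to error $\eta/250$ at cost at most $LDr^{j+1}$. For $j=\ell$ this follows from Lemma~\ref{lem:band}.

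Assume the claim for $j+1$. Since $\|u_\ell\|\le1$ and $4L\eta\le1$, we have $\|x_{j+1}\|\le2$. By Lemma~\ref{lem:interp} and \eqref{eq:delta}, the vector $B_j^\top x_{j+1}/64$ is encoded to error $\eta/200$ at cost at most $2LDr^{j+2}$. Apply Lemma~\ref{lem:tomo} with accuracy $\eta/128$ and multiply the result by $64$. This gives $y_j$ with $\|y_j-B_j^\top x_{j+1}\|\le\eta$. Then $x_j=B_jy_j$ lies in $\cW_j$, and \eqref{eq:frame} gives
\[
\|x_j-x_{j+1}\|\le\|B_j\|\eta+\|B_jB_j^\top x_{j+1}-x_{j+1}\|\le\sqrt2\,\eta+2\eta\le4\eta .
\]
Moreover $\|y_j\|\le4$, so Lemma~\ref{lem:interp} provides the required encoding of $x_j/16=(B_j/4)(y_j/4)$. This completes the induction.

It follows that $\|\hat u_\ell-u_\ell\|\le4L\eta$. The same bound holds for $\ell=0$ by Lemma~\ref{lem:tomo} with accuracy $\eta/2$. The bands $(F_\ell-F_{\ell+1})z$ have norm at most one and add up to $z$. Hence
\[
\|\hat z-z\|\le L\cdot L\nu^2+\frac{Dr}{\nu}\cdot L\cdot4L\eta=\frac{\epsilon^2}4+\frac\epsilon2\le\epsilon .
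\]
The number of queries spent on one sketch $y_j$ is
\[
O\!\left(\frac{L^2m_j}{\eta^2}\right)\cdot2LDr^{j+2}
=O\!\left(\frac{L^3Dm\,r^{L+2}}{\eta^2}\right)
=T\cdot\operatorname{poly}(\log T,1/\epsilon),
\]
whatever the value of $j$. Since $n\le T$, the estimate $\hat u_0$ obeys the same bound.

To reduce the failure probability to $p'$, repeat the algorithm $O(\log(1/p'))$ times with accuracy $\epsilon/3$. Return an output that is within $2\epsilon/3$ of more than half of the outputs.

It remains to remove the assumption $\|z\|\le1$. We know that $\|b\|\le\|z\|\le T\|b\|$, and we may assume $b\ne0$. Run the procedure with accuracy $\epsilon/8$ on $b/\zeta$ for $\zeta=T\|b\|,\,T\|b\|/2,\dots$, until the output has norm above $1/4$. Return $\zeta$ times that output. If a run does not stop the search, then $\|z\|\le\zeta/2$, so the next run is valid. At the last run $\|z\|\ge\zeta/8$, so the relative error is at most $\epsilon$. There are at most $1+\log_2T$ runs, and we take $p'=p/(1+\log_2T)$.
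\end{proof}

The theorem extends to nonsymmetric matrices through $\left[\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right]$, for which $\tau$ is twice the sum of the inverse singular values of $A$. As an example, let $Z$ be a $d\times d$ standard Gaussian matrix and $A=Z/(3\sqrt d)$. With probability $0.99$, the $j$th smallest singular value of $Z$ is $\Omega(j/\sqrt d)$ for all $j$~\cite{szarek}. Then $\tau=O(d\log d)$, although the condition number is typically of order $d$. All $d$ coordinates of the solution are thus obtained with $\tO(d)$ queries, which is the standard bound for preparing a single copy of the solution state. Furthermore, $Z/(d\max_{ij}|Z_{ij}|)$ can be encoded with $O(1)$ queries to the entries of $Z$~\cite{gslw}. A random dense system can therefore be solved to constant relative accuracy with $\tO(d^{3/2})$ entry queries, fewer than the number of its entries.

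\subsection{Analysis of QUICK-PCA}
We call the solver only at constant accuracy, and obtain high accuracy from classical residuals. The next two lemmas are proved in Appendices~\ref{app:refine} and~\ref{app:shift}. The parameters in the second are those of Algorithm~\ref{alg:pca}.

\begin{lemma}\label{lem:refine}
Let $0<\mu\le2$, and suppose $A=(\mu I-H_k)/3$ satisfies $\tau(A)\le T'$ for a known $T'\ge d$. For any $b$ and any $\xi_0,p'\in(0,1/2]$, the root can compute $A^{-1}b$ to relative error $\xi_0$, with probability at least $1-p'$, using $T'\operatorname{polylog}(MT'/(\xi_0p'))$ qubits per link.
\end{lemma}

\begin{lemma}\label{lem:shift}
Let $H_k$ have eigenvalues $h_1>h_2\ge\cdots$ and leading unit eigenvector $v$. Suppose that $\sum_{j\ge2}1/(h_1-h_j)\le2T$, that $|v^\top v^{(0)}|\ge\omega$, and that every solve with $\tau((\mu I-H_k)/3)\le42T$ is accurate. Then all the solves in the $k$th pass of Algorithm~\ref{alg:pca} satisfy this bound, the pass ends after $O(\log T)$ repetitions, and $\sin\angle(v^{(s)},v)\le\xi$ at its end.
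\end{lemma}

\begin{theorem}\label{thm:pca}
Let the network be connected, let $T\ge\max\{d,\tau_1,\dots,\tau_K\}$, and let $\epsilon,p\in(0,1/2]$. With probability at least $1-p$, QUICK-PCA gives every node classical vectors $x_1,\dots,x_K$ with $\sin\angle(x_k,q_k)\le\epsilon$. It sends
\[
K\,T\cdot\operatorname{polylog}\big(MT/(\epsilon p)\big)
\]
qubits over each link of the spanning tree, and none over the other links.
\end{theorem}
\begin{proof}
We perform the solves by Lemma~\ref{lem:refine} with $T'=42T$. We cut off each pass after the $O(\log T)$ repetitions allowed by Lemma~\ref{lem:shift}. There are then $O(Ks\log T)$ solves, and we choose $p'$ so that their total failure probability is at most $p/2$. The final broadcast takes $O(Kd\log(d/\epsilon))$ bits per link. This gives the stated cost.

A uniformly random unit vector in dimension at most $d$ has overlap below $\omega$ with a fixed unit vector with probability at most $\omega\sqrt d$. So with probability at least $1-p$, all $K$ starting vectors satisfy the overlap condition of Lemma~\ref{lem:shift} and no solve with $\tau\le42T$ fails. We work on this event.

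Write $\bar\lambda_j=\lambda_j/\Lambda$. By \eqref{eq:tauk},
\begin{equation}\label{eq:gaps}
|\bar\lambda_k-\bar\lambda_j|\ge1/T\qquad\text{for all }k\le K\text{ and }j\ne k.
\end{equation}
We show by induction that the ordered eigenvalues of $H_k$ are within $4(k-1)\xi$ of $\bar\lambda_k,\dots,\bar\lambda_d$. This is clear for $k=1$. If it holds for $k$, then each difference $h_1-h_j$ is within $8K\xi\le1/(2T)$ of the corresponding difference for $\bar C$. By \eqref{eq:gaps}, it is at least half of that difference. Hence $\sum_{j\ge2}1/(h_1-h_j)\le2T$, and Lemma~\ref{lem:shift} shows that $x=V_k^\top x_k$ satisfies $\sin\angle(x,v)\le\xi$.

There is thus a rotation $O$ with $Ox=\pm v$ and $\|O-I\|\le2\xi$. The matrix $H_{k+1}$ is orthogonally similar to the compression of $OH_kO^\top$ to $v^\perp$. That compression is within $4\xi$ of the compression of $H_k$ to $v^\perp$, whose eigenvalues are $h_2,h_3,\dots$. Weyl's inequality completes the induction.

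Let $h^{(k)}$ be the largest eigenvalue of $H_k$. Since $0\preceq H_k\preceq I$, the angle bound gives $\|V_k^\top(\bar C-h^{(k)}I)x_k\|\le\xi$. For $i<k$, the vector $x_k$ is orthogonal to $x_i$ and lies in the range of $V_i$. Therefore $|x_i^\top\bar Cx_k|=|x_k^\top(\bar C-h^{(i)}I)x_i|\le\xi$. Together these bounds give
\[
\|(\bar C-\bar\lambda_kI)x_k\|\le k\xi+4(k-1)\xi\le5K\xi .
\]
By \eqref{eq:gaps}, $\sin\angle(x_k,q_k)\le5KT\xi<\epsilon/2$. The final rounding adds at most $\epsilon/2$.
\end{proof}

\section{Comparison Results}\label{sec:compare}
In place of experiments, we evaluate the cost on random data analytically and compare it with two lower bounds. Throughout this section $K=1$.

\subsection{Gaussian Data}
The eigenvalues of a sample covariance matrix repel one another. This bounds $\tau_1$ even if the population covariance has no eigengap at all.

\begin{theorem}\label{thm:gauss}
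Let the $N$ samples be independent $\mathcal N(0,\Sigma)$ vectors for any $\Sigma\succ0$, divided among the nodes in any way. Then
\begin{equation}\label{eq:repulsion}
\E\sum_{j\ge2}\frac{\lambda_1}{\lambda_1-\lambda_j}\le d+\sqrt{Nd}.
\end{equation}
Consequently, if $\Lambda\le2\max_i\|C_i\|$, then QUICK-PCA finds $q_1$ with probability at least $0.9$ using $\tO(M(d+\sqrt{Nd}))$ qubits per link.
\end{theorem}
\begin{proof}
Write $Y=[Y_1,\dots,Y_M]=\Sigma^{1/2}Z$ with $Z$ standard Gaussian, and let $n=\min\{N,d\}$. Let $Y=\sum_{i\le n}s_iu_iv_i^\top$ be its singular value decomposition, and put $\alpha_i=u_i^\top\Sigma^{-1}u_i$. By the Jacobian of this decomposition, the density of $s_1>\dots>s_n$ given the singular vectors is
\[
f\propto\prod_{i<j}(s_i^2-s_j^2)\prod_is_i^{|N-d|}e^{-\alpha_is_i^2/2}.
\]
The function $s_1f$ vanishes at both ends of the range of $s_1$. Integrating its derivative with respect to $s_1$ gives
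\[
1+|N-d|+\E\sum_{j=2}^n\frac{2s_1^2}{s_1^2-s_j^2}=\E[\alpha_1s_1^2].
\]
Now $\alpha_1s_1^2=\|Zv_1\|^2\le\|Z\|^2$. The norm $\|Z\|$ has mean at most $\sqrt N+\sqrt d$~\cite{ds}, and variance at most one by the Gaussian Poincar\'e inequality. Hence $\E\sum_{j=2}^n\lambda_1/(\lambda_1-\lambda_j)\le n+\sqrt{Nd}$. Each of the $d-n$ zero eigenvalues adds one, which proves \eqref{eq:repulsion}.

Finally, $C_i\preceq MC$ gives $\Lambda\le2M\lambda_1$. By Markov's inequality, $T=40M(d+\sqrt{Nd})$ is a valid bound with probability at least $0.95$. Apply Theorem~\ref{thm:pca} with $p=0.05$.
\end{proof}

\subsection{Classical Protocols}
Let $\mathcal P_d$ be the class of two-node inputs with $0\preceq C_1,C_2\preceq6I$ and $\tau_1\le1000d$, where $\Lambda=6$. The classical lower bound below is a short consequence of two known results.

The first is due to Hadar, Liu, Polyanskiy and Shayevitz~\cite{hlps}. Suppose two parties hold the two halves of any number of independent standard Gaussian pairs with correlation $\rho$. For every randomized interactive protocol with $S$ bits, the Kullback--Leibler divergence of the transcript under $\rho$ from the transcript under correlation $0$ is $O(\rho^2S)$. The related Gap-Hamming problem was used to prove lower bounds for trace estimation in~\cite{hutch}.

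The second concerns the Gaussian orthogonal ensemble (GOE), with density proportional to $\exp(-d\operatorname{tr}W^2/4)$ and eigenvalues $w_1>\dots>w_d$. By~\cite{tw}, there is a constant $a$ such that $|w_1-2|\le ad^{-2/3}$ with probability at least $0.99$ for all large $d$.

\begin{theorem}\label{thm:sep}
Consider the task of finding, on every input in $\mathcal P_d$ and with probability at least $2/3$, a unit vector $x$ with $\sin\angle(x,q_1)\le d^{-1/2}$. QUICK-PCA performs it with $\tO(d)$ qubits. Every classical randomized protocol needs $\Omega(d^{4/3})$ bits, regardless of its number of rounds and its local computation.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:pca}. For the lower bound, let $W_1,W_2$ be GOE matrices whose corresponding entries have correlation $\rho\in[0,1]$, and set $C_i=3I+W_i$. Then
\[
C=3I+\sqrt{(1+\rho)/2}\;W,
\]
where $W$ is again a GOE matrix. The eigenvalue density of $W$ is proportional to $\prod_{i<j}(w_i-w_j)\exp(-d\sum_iw_i^2/4)$. Integrating its derivative with respect to $w_1$ gives
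\[
\E\sum_{j\ge2}\frac1{w_1-w_j}=\frac d2\,\E w_1\le d,
\]
since $\E w_1\le2$~\cite{ds}. Thus $\E\tau_1\le6\sqrt2\,d$. Also $\|W_1\|,\|W_2\|\le3$ with probability tending to one. For large $d$, the input therefore lies in $\mathcal P_d$ with probability at least $0.99$.

Take a classical protocol for the task with $S$ bits. With $O(d\log d)$ further bits, the nodes can compute $x^\top Cx$ to within $1/d$ and write it into the transcript. If the input is in $\mathcal P_d$ and the protocol succeeds, this number is within $7/d$ of $\lambda_1$.

We compare $\rho=0$ with $\rho=8ad^{-2/3}$. Note that $\sqrt{2(1+\rho)}\ge\sqrt2+\rho/2$. With probability at least $0.99$, we have $\lambda_1\le3+\sqrt2+ad^{-2/3}$ in the first case and $\lambda_1\ge3+\sqrt2+3ad^{-2/3}$ in the second. In either case, the transcript identifies $\rho$ with probability at least $2/3-0.02$. The two laws of the transcript are thus at total variation distance at least $1/4$. Pinsker's inequality and the bound of~\cite{hlps} give $d^{-4/3}(S+O(d\log d))=\Omega(1)$, as claimed.
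\end{proof}

\subsection{Quantum Query Algorithms}
The last result shows that the sum \eqref{eq:intro} is not an artifact of our method. We take $\Lambda=1$ and keep the spectrum a constant factor below $\Lambda$.

\begin{theorem}\label{thm:opt}
Fix any $1/2\ge\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge0$. Consider quantum algorithms that, given any encoding of any symmetric $C$ with this spectrum, output a classical vector $x$ with $\sin\angle(x,q_1)\le0.4$ with probability at least $2/3$. The least number $Q$ of queries made by such an algorithm satisfies
\[
\Omega(\tau_1/\log^2d)\le Q\le\tau_1\operatorname{polylog}(\tau_1).
\]
\end{theorem}
\begin{proof}
For the upper bound, let $\mu=\lambda_1+1/(400\tau_1)$ and $A=(\mu I-C)/2$, so that $\tau(A)\le802\tau_1$. Let $b$ be a standard Gaussian vector. With probability at least $0.8$, we have $|q_1^\top b|\ge0.1$ and $\sum_{j\ge2}(q_j^\top b)^2/(\lambda_1-\lambda_j)^2\le10\tau_1^2$. In that case $\tan\angle(A^{-1}b,q_1)\le0.1$. One call to Theorem~\ref{thm:solver} with $\epsilon=p=0.1$ then suffices.

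The lower bound combines the truncation of weak queries~\cite{cleve} with a dimension count~\cite{farhi,nayak}. Fix $j\ge2$, and put $\Delta=\lambda_1-\lambda_j$ and $C_0=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. In the span of the first $j$ coordinates, choose a set $\mathcal S$ of at least $\max\{2,2^{cj}\}$ unit vectors with pairwise angles at least $\pi/3$. For $v\in\mathcal S$, let $C_v=O_vC_0O_v^\top$, where $O_v$ is orthogonal, acts only on these coordinates, and maps $e_1$ to $v$. A correct output on $C_v$ determines $v$.

Encode $C_v$ by the self-inverse unitary $U(C_v)$ of \eqref{eq:dilation}, and write $U(C_v)=U(C_0)+E_v$. On the first $j$ coordinates, the spectra of $C_0$ and of $\sqrt{I-C_0^2}$ each lie in an interval of length $\Delta$. Hence $\|E_v\|\le2\Delta$, and $E_v$ is supported on a fixed $2j\times2j$ block.

Defer all measurements, and let $\psi_v$ be the final state of the algorithm. For distinct $v,v'$ we have $1/3\le\|\psi_v-\psi_{v'}\|\le4Q\Delta$, so $Q\Delta\ge1/12$. Now expand $\psi_v$ according to the number $t$ of queries at which the term $E_v$ is chosen. The part of order $t$ has norm at most $\binom Qt(2\Delta)^t\le(2eQ\Delta/t)^t$. With $R=\lceil4eQ\Delta\rceil+4=O(Q\Delta)$, the parts of order above $R$ have total norm at most $1/16$. The remaining parts form a polynomial of degree at most $R$ in the $4j^2$ entries of $E_v$. They therefore lie in a subspace, independent of $v$, of dimension at most $(4j^2+1)^R$. Let $\Pi$ be the projector onto it.

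Let $\Pi_v$ be the projector onto the outputs that are correct for $C_v$. These projectors are mutually orthogonal, and $\|\Pi_v\Pi\psi_v\|\ge\sqrt{2/3}-1/16>1/\sqrt2$. Thus
\[
\frac{|\mathcal S|}2\le\sum_v\|\Pi_v\Pi\psi_v\|^2\le\sum_v\operatorname{tr}(\Pi_v\Pi)\le(4j^2+1)^R .
\]
It follows that $Q\Delta=\Omega(j/\log d)$, that is, $1/(\lambda_1-\lambda_j)=O(Q\log d/j)$. Summing over $j$ gives $\tau_1=O(Q\log^2d)$.
\end{proof}

Theorem~\ref{thm:opt} concerns algorithms that access the data only through the encoding. It is not a lower bound for arbitrary quantum protocols, which can also exchange classical vectors.

\section{Conclusion}\label{sec:conc}
We have shown that a quantum computation of a linear system solution or a principal component can be read out in full at a cost set by the average conditioning of the spectrum. For distributed PCA on high-dimensional Gaussian data and a fixed number of nodes, this brings the communication down to nearly the size of the answer. On the class $\mathcal P_d$ it is polynomially below what any classical protocol can achieve. It remains open whether quantum links help on spectra that crowd near the wanted eigenvalue, and whether the same savings are possible over noisy or time-varying networks.

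\appendices
\section{Proof of Lemma~\ref{lem:frame}}\label{app:frame}
Let $n_\ell=\dim\cW_\ell$, and let $\Pi_\ell$ be the projector onto $\cW_\ell$. If $n_\ell=0$ there is nothing to prove. Otherwise, in an orthonormal basis of $\cW_\ell$, the matrix $\Pi_\ell G_\ell$ is an $n_\ell\times m_\ell$ standard Gaussian matrix. Its singular values are within $\sqrt{n_\ell}+t$ of $\sqrt{m_\ell}$, except with probability $2e^{-t^2/2}$~\cite{ds}.

Take $t=\sqrt{2\ln(12L)}$. By \eqref{eq:dim}, $m_\ell\ge mn_\ell$. Hence $(\sqrt{n_\ell}+t)/\sqrt{m_\ell}\le(1+t)/\sqrt m\le\eta/3$ if $c_1$ is large enough. With probability at least $5/6$, we then have $\|\Pi_\ell G_\ell G_\ell^\top\Pi_\ell/m_\ell-\Pi_\ell\|\le\eta$ for all $\ell<L$. Multiplying on both sides by $F_\ell$ gives $\|B_\ell B_\ell^\top-F_\ell^2\|\le\eta$. Both claims follow, because $\|F_\ell\|\le1$ and $F_\ell$ fixes $\cW_{\ell+1}$. \qed

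\section{Proof of Lemma~\ref{lem:interp}}\label{app:interp}
The matrix $B_0/4$ is known, so it has an exact encoding of cost zero. For $\ell\ge1$, let $J$ be the inclusion of $\R^{m_\ell}$ as the first coordinates of $\R^{m_{\ell-1}}$. Since $F_\ell F_{\ell-1}=F_\ell$ and $m_{\ell-1}=rm_\ell$,
\[
B_\ell=\sqrt r\,F_\ell B_{\ell-1}J .
\]
Suppose we have encoded a matrix $X$ with $\|X-B_{\ell-1}/4\|\le r^{\ell-1}\delta$ at cost at most $Dr^\ell$. Then $X'=P_\ell(A)XJ$ has an encoding of cost at most $2Dr^\ell$, and
\[
\|\sqrt r\,X'-B_\ell/4\|\le\sqrt r\,(r^{\ell-1}+1)\delta .
\]
By \eqref{eq:frame} and \eqref{eq:delta}, this implies $\sqrt r\,\|X'\|\le1/2$.

Let $P$ be the filter of width $r^{-1/2}$, and consider the odd polynomial $\sqrt r\,tP(t)$. It is bounded by one on $[-1,1]$ because $\sqrt r\,\delta\le1$. It is within $\delta$ of $\sqrt r\,t$ for $|t|\le1/(2\sqrt r)$. Its degree is at most $D\sqrt r+1\le r/2$, by the choice $r=(2D+1)^2$. Applying it to $X'$ through (F2) gives an encoding of cost at most $(r/2)\cdot2Dr^\ell=Dr^{\ell+1}$. Since $r\ge9$, the encoded matrix is within $\sqrt r\,(r^{\ell-1}+1)\delta+\delta\le r^\ell\delta$ of $B_\ell/4$. \qed

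\section{Proof of Lemma~\ref{lem:band}}\label{app:band}
Put $w_\ell=\nu r^\ell F_\ell b$. Since $b=Az$ and $\|F_\ell A\|\le r^{-\ell}$, we have $\|w_\ell\|\le\nu$. Also $w_0=\nu b$ is known, and $w_\ell=rF_\ell w_{\ell-1}$.

As $r$ is odd, $\sin(r\arcsin t)$ is an odd polynomial of degree $r$ bounded by one. For $0\le rt\le1$ it lies between $rt-(rt)^3/6$ and $rt$. By (F2), it turns an encoding of a vector $u$ with $r\|u\|\le2\nu$ into an encoding of $\theta ru$, where $\theta\in[1-\nu^2,1]$.

Start from $\tilde w_0=w_0$, and let $\tilde w_\ell$ be the result of applying this operation to $u=P_\ell(A)\tilde w_{\ell-1}$. We claim that
\[
\|\tilde w_\ell-\theta_\ell w_\ell\|\le e_\ell:=(r+\dots+r^\ell)\delta\qquad\text{for some }\theta_\ell\in[1-\ell\nu^2,1].
\]
This holds for $\ell=0$. If it holds for $\ell-1$, then $\|ru-\theta_{\ell-1}w_\ell\|\le r(e_{\ell-1}+\delta)=e_\ell$. By \eqref{eq:delta}, $e_\ell\le2r^L\delta\le\nu$, so $r\|u\|\le2\nu$. The claim follows with $\theta_\ell=\theta\theta_{\ell-1}$. The costs satisfy $Q_0=0$ and $Q_\ell\le r(Q_{\ell-1}+Dr^\ell)$, so $Q_\ell\le\ell Dr^{\ell+1}$.

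Next consider the odd polynomial
\[
R(t)=\frac{P_{\ell+1}(0)-P_{\ell+1}(t)}{Dr^{\ell+1}\,t}.
\]
Bernstein's inequality, applied to $P_{\ell+1}-1/2$, gives $|P_{\ell+1}(t)-P_{\ell+1}(0)|\le\frac12Dr^{\ell+1}\arcsin|t|$. Hence $|R|\le1$ on $[-1,1]$. Since $\|A^{-1}\|\le T$, the matrix $R(A)$ is within $2T\delta$ of $A^{-1}(I-F_{\ell+1})/(Dr^{\ell+1})$. The latter matrix maps $\theta_\ell w_\ell$ to $u_\ell$. Therefore $R(A)\tilde w_\ell$ is within $e_\ell+2T\delta\le4r^L\delta\le\eta/250$ of $u_\ell$. Its encoding has cost at most $(\ell+1)Dr^{\ell+1}\le LDr^{\ell+1}$. \qed

\section{Proof of Lemma~\ref{lem:tomo}}\label{app:tomo}
The encoding prepares a state $\psi$ whose amplitudes on $n'$ known basis states are the entries of $u$. Let $\chi$ be the uniform superposition of these basis states. Prepare $(|0\rangle\psi+|1\rangle\chi)/\sqrt2$. Measure the first qubit in the basis $|\pm\rangle$ and the rest in the standard basis. For $i\le n'$, the outcome $(\pm,i)$ has probability $(u_i\pm1/\sqrt{n'})^2/4$. Record $\pm\sqrt{n'}\,e_i$ for this outcome, and record zero for any other outcome.

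The recorded vector has mean $u$ and squared norm at most $n'$. The average of $R$ independent records thus has mean squared error at most $n'/R$. Markov's inequality finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:refine}}\label{app:refine}
The root knows $V_k$, and $A=\frac23(\frac\mu2I)+\frac13(-V_k^\top\bar CV_k)$. By (F1), a query to $A$ takes one query to $\bar C$. Likewise, a classical product with $A$ takes one classical product with $\bar C$.

Let $z=A^{-1}b$ and $z^{(0)}=0$. At step $t$, compute $b-Az^{(t)}$ classically, with an error of norm at most $\xi_0\|z^{(t)}\|/(12T')$. Apply Theorem~\ref{thm:solver} with accuracy $1/2$ to this residual, and add the result to $z^{(t)}$. Since $\|A^{-1}\|\le T'$,
\[
\|z-z^{(t+1)}\|\le\tfrac12\|z-z^{(t)}\|+\tfrac{\xi_0}8\|z^{(t)}\| .
\]
By induction $\|z-z^{(t)}\|\le\|z\|$, so $\|z^{(t)}\|\le2\|z\|$. It follows that $\|z-z^{(t)}\|\le(2^{-t}+\xi_0/2)\|z\|$. Thus $\lceil\log_2(2/\xi_0)\rceil$ steps suffice, and we divide the failure probability $p'$ equally among them. The costs of the two services in Section~\ref{sec:algo}, together with $T'\ge d$, give the stated bound. \qed

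\section{Proof of Lemma~\ref{lem:shift}}\label{app:shift}
Let $g=\mu-h_1$, which initially lies in $[1,2]$. We show that $g\ge1/(12T)$ at the start of every repetition. This gives $\tau((\mu I-H_k)/3)\le3(12T+2T)=42T$, so the solves of that repetition are accurate.

The matrix $S=g(\mu I-H_k)^{-1}$ has norm one and fixes $v$. Adding up the errors of the $s$ solves gives
\begin{equation}\label{eq:power}
\|g^sv^{(s)}-S^sv^{(0)}\|\le(1+\xi_0)^s-1\le2s\xi_0=\omega\xi/4 .
\end{equation}
Hence $\omega/2\le\|g^sv^{(s)}\|\le2$, and the choice of $s$ gives $0.8g\le\hat g\le1.2g$.

If the loop continues, then $g>1/(4.8T)$, and the next value of $g$ lies in $[0.4g,0.6g]$. This preserves the lower bound on $g$, and it shows that there are $O(\log T)$ repetitions.

When the loop stops, the last solves were made with $g\le1/(3.2T)<1/(2T)\le h_1-h_2$. So $S$ has norm at most $1/2$ on $v^\perp$. By \eqref{eq:power}, the component of $g^sv^{(s)}$ orthogonal to $v$ has norm at most $2^{-s}+\omega\xi/4\le\omega\xi/2$. Since $\|g^sv^{(s)}\|\ge\omega/2$, we conclude that $\sin\angle(v^{(s)},v)\le\xi$. \qed

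\end{document}
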